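\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Avg}{\textsf{avg}}
\newcommand{\Mid}{\textsf{mid}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{Agreeing on a Local Minimum Takes Exponential Time: Limits of Byzantine-resilient Decentralized Nonconvex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Screening methods such as BRIDGE let $M$ nodes learn a common model although each node may receive $b$ forged messages in every round. For nonconvex losses, BRIDGE is guaranteed to approach a common minimizer only if the nodes start near it. This paper determines the cost of removing that restriction when the faults can move. On any network, every randomized algorithm needs $\exp(\Omega(s^2/M))$ rounds to agree on an approximate stationary point, where $s$ is the size of a smallest contagious set. This holds for a smooth loss in one variable and any amount of data. A high-dimensional version holds even with a common random seed. The bound is tight on both sparse and dense networks. The optimal number of rounds is $e^{\Theta(M)}$ on a random $10$-regular network with $b=1$. On the complete network its exponent is of order $b^2/M$, so polynomial time is possible exactly when $b=O(\sqrt{M\log M})$. Beyond this threshold, transitory Byzantine failures impose a barrier described by the Morse index. The risk level of the critical points of index below $k$ is reachable in polynomial time if and only if $k\gtrsim b^2/M$, up to logarithmic factors.
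\end{abstract}

\section{Introduction}
In decentralized learning, the nodes of a network fit one model to data that they hold separately, and no server coordinates them. When messages may be forged, the standard defense is \emph{screening}: each node discards the extreme values that it receives and averages the rest. The BRIDGE framework of Fang, Yang and Bajwa~\cite{bridge} combines screening with gradient descent. As they observe, it keeps no blacklist, so it also copes with faults that move from round to round.

For strongly convex losses, BRIDGE drives all nodes close to the risk minimizer. For nonconvex losses its guarantee is local: the nodes must start in the basin of one stationary point. More general nonconvex losses are left open in~\cite{bridge}. This paper asks how long a network needs to \emph{choose} a basin. The answer is often exponential in the size of the network, whatever the algorithm.

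\subsection{Relationship to prior works}
Later analyses cover general smooth losses~\cite{he,wu,nna,gaucher}. The closest is RESIST~\cite{resist}, which extends BRIDGE to attacks on a changing set of links. Such analyses are first-order, and they typically control the gradient on average or at the best iteration. They do not make the nodes stop together at a local minimum. Yin et al.~\cite{yin} do reach approximate local minima under Byzantine attacks, but a trusted server draws the perturbations and decides when to stop.

Our lower bounds draw on the theory of agreement. Moving faults rule out deterministic agreement~\cite{sw}, while randomized agreement remains possible~\cite{benor}. Bar-Joseph and Ben-Or~\cite{bjbo} used concentration of measure to bound its speed. Lewko and Lewko~\cite{lewko} proved an exponential bound for error-free asynchronous agreement against an adversary that can erase linearly many memories. We use their idea of sets of configurations that are separated in Hamming distance. Our first theorem needs no erasures, allows the algorithm to fail with probability close to one, and applies with one forged message per node.

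The tool that replaces erasures is related to attacks on coin flipping~\cite{hk,emm}. Our volume argument for common seeds follows the link between replicability and tilings~\cite{replic}. The Morse index bound builds on the topological method~\cite{hs} and on the grids of executions used for deterministic set agreement~\cite{chlt}.

\begin{table*}[t]
\centering
\begin{tabular}{|c c c c|}
\hline
\bf Work & \bf Network & \bf Nonconvex goal & \bf Bound for all algorithms\\
\hline\hline
BRIDGE~\cite{bridge} & sufficiently connected & minimizer of a given basin & ---\\
RESIST~\cite{resist} & sufficiently connected & first-order stationarity & ---\\
Yin et al.~\cite{yin} & trusted server & local minimum & on accuracy only\\
\bf This paper & random $10$-regular, $b=1$ & common local minimum & $e^{\Theta(M)}$ rounds\\
\bf This paper & complete, $\sqrt M\ll b\le M/20$ & common local minimum & $e^{\Theta(b^2/M)}$ rounds\\
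\bf This paper & complete & risk level of index $<k$ & polynomial iff $k=\widetilde\Omega(b^2/M)$\\
\hline
\end{tabular}
\caption{Guarantees for resilient nonconvex learning.}
\label{tab}
\end{table*}

\subsection{Our contributions}
The main contribution is a lower bound of $\exp(\Omega(s^2/M))$ rounds for agreeing on a stationary point (Theorem~\ref{thm:lower}). It holds on every network and for every algorithm, with unlimited computation, memory and message length. Theorem~\ref{thm:upper} and Corollary~\ref{cor} match its exponent, up to constants, on random regular and complete networks. Convex problems take polynomial time on the same networks. Some hypothesis such as the initialization assumption of~\cite{bridge} is therefore unavoidable for fast convergence under moving faults.

The second contribution describes what remains possible in polynomial time. Theorems~\ref{thm:indexlower} and~\ref{thm:indexupper} show that saddle points with many more than $b^2/M$ descent directions can be escaped, while those with many fewer in general cannot. Table~\ref{tab} gives a summary.

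\subsection{Notation and organization}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\TV$ for total variation distance, and $\dist$ for Hamming distance between $M$-tuples. We put $\clip(a)=a/\max(1,\|a\|)$. The letters $c$ and $C$ denote positive absolute constants. Section~\ref{sec:model} formulates the problem, Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:results} states the bounds. Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Problem Formulation}\label{sec:model}
\subsection{Preliminaries}
Let $f(w,z)$ be the loss of a model $w\in\R^d$ on a sample $z\sim P$, and let $F(w)=\E f(w,z)$ be the risk.

\begin{assumption}[Regular loss]\label{ass}
For every $z$, the function $f(\cdot,z)$ is nonnegative, its first three derivatives have norm at most $1$, and $f(0,z)\le\Delta$, where $\Delta\ge1$.
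\end{assumption}

\begin{definition}[Critical levels]
A point $w$ is \emph{$(\epsilon,k)$-critical} if $\|\nabla F(w)\|\le\epsilon$ and $\nabla^2F(w)$ has fewer than $k$ eigenvalues below $-\epsilon$. The level $\Lambda_k(\epsilon)$ is the supremum of $F$ over these points.
\end{definition}

The $(\epsilon,1)$-critical points are the usual approximate local minima. They exist because $F$ is smooth and bounded below.

\subsection{System model for decentralized learning}
The network is a known directed graph on $M\ge2$ nodes, and $\mathcal N_j$ is the set of in-neighbors of $j$. Node $j$ holds a read-only set $Z_j$ of $N$ samples, with empirical risk $f_j$. All samples are i.i.d.\ with law $P$. Each node starts in a fixed state, and in round $t$ it computes
\[
x_j(t)=\phi_{j,t}\big(Z_j,\;(y^j_i)_{i\in\mathcal N_j\cup\{j\}},\;\omega_{j,t}\big).
\]
The \emph{coins} $\omega_{j,t}$ are independent. The tuple $y^j$ is the \emph{view} of node $j$, and without an attack $y^j_i=x_i(t-1)$. After $T$ rounds each node outputs a model determined by its state. The maps $\phi_{j,t}$ and the state spaces are arbitrary. A \emph{configuration} lists the pairs $(Z_j,x_j(t))$ of all nodes.

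\subsection{Resilient decentralized learning}
The adversary knows the algorithm, the data and all past coins, but not future coins. It may be randomized.\footnote{All spaces are standard Borel, algorithms are Borel, and attacks are universally measurable. Optimal values then obey the dynamic programming recursion and are attained to any accuracy~\cite[Ch.~8]{bs}.} Fix an integer $b\ge1$.

\begin{definition}[Attacks]
In each round of a \emph{link attack}, the adversary alters at most $b$ entries $y_i^j$, $i\ne j$, of each view $y^j$. In each round of a \emph{transitory Byzantine attack}, it picks a set $B_t$ of at most $b$ nodes and may alter every entry $y^j_i$ with $i\in B_t$, including the memory $y^i_i$.
\end{definition}

Link attacks are the man-in-the-middle attacks of~\cite{resist}; every node remains honest. Transitory attacks formalize the moving failures mentioned in~\cite{bridge}.

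\begin{definition}[Contagion number]
The \emph{closure} of a set of nodes is obtained by repeatedly adding a node that has more than $b$ in-neighbors in the set. The \emph{contagion number} $s$ is the least size of a set whose closure contains every node (cf.~\cite{contagious}).
\end{definition}

\begin{definition}[Robust network~\cite{leblanc}]
The network is \emph{$(2b+1)$-robust} if, among any two disjoint nonempty sets of nodes, one contains a node with at least $2b+1$ in-neighbors outside that set.
\end{definition}

\begin{remark}
The lower bounds use both the mobility and the full information of the adversary. They do not cover secret keys. Nor do they cover a fixed Byzantine set, against which deterministic agreement is possible~\cite{lsp}.
\end{remark}

\section{Resilient Second-order Descent}\label{sec:alg}
We use two screening routines. The first, \Avg, runs on the complete network, works in any norm, and is a variant of nearest-neighbor averaging~\cite{nna}. In each round a node finds a smallest ball that is centered at an entry of its view and contains $M-b$ entries. It replaces the entries outside the ball by the center and takes the mean.

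The second, \Mid, acts on each coordinate. A node discards the $b$ largest and the $b$ smallest values received. It moves to the midpoint of the range spanned by the remaining values and its own.

\begin{lemma}\label{lem:avg}
(a) Let $b\le M/20$ and let the inputs have diameter $D$. Under either attack, after $n\ge1$ rounds of \Avg\ the values have diameter at most $2^{-n}D$ and lie within $10bD/M$ of the mean of the inputs.

(b) On a $(2b+1)$-robust network under link attack, \Mid\ stays in the range of its inputs. The range shrinks by a factor $1-2^{-\ell-1}$ every $\ell=M$ rounds. If in-degrees are at most $D$ and every set $S$ with $|S|\le M/2$ has at least $(2b+\frac14)|S|$ incoming edges, then $\ell=O(D\log M)$ suffices.
\end{lemma}

Fix $\epsilon\in(0,1)$ and put
\[
\eta=10^{-6}\epsilon^2,\qquad \gamma=\epsilon^3/1536,\qquad I=\lceil100\Delta/\gamma\rceil .
\]
Both of our algorithms start at $w=0$ and repeat the following combination of a gradient step and a negative-curvature step.

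\begin{lemma}\label{lem:descent}
Suppose that Assumption~\ref{ass} holds, $\|g-\nabla F(w)\|\le\eta$ and $\|H-\nabla^2F(w)\|\le\eta$. Let $\|v\|\le\epsilon/8$ and
\begin{equation}\label{eq:curv}
\langle g,v\rangle+\tfrac12v^THv\le\tfrac12\eta\epsilon-\tfrac\epsilon8\|v\|^2 .
\end{equation}
Then $w^+=w+v-\frac\epsilon{24}g$ satisfies
\[
F(w^+)\le F(w)-\tfrac\epsilon{24}\|v\|^2-\tfrac\epsilon{96}\|g\|^2+\tfrac34\eta\epsilon .
\]
\end{lemma}

In \textbf{exact descent}, the nodes agree exactly on $g$ and $H$ by combining screening with Ben-Or's coin flipping~\cite{benor}; see Appendix~\ref{app:upper}. If $\|g\|\ge\epsilon/2$, they step with $v=0$. Otherwise, if $H$ has an eigenvalue below $-\epsilon/2$, they use a corresponding eigenvector $v$ with $\|v\|=\epsilon/8$ and $\langle g,v\rangle\le0$. If neither case applies, they stop.

\textbf{Soft descent} (Algorithm~\ref{alg}) never needs exact agreement. Each node first publishes a random direction of negative curvature, and only afterward draws a sign for it. When there are many such directions, the adversary cannot cancel the signed sum. Every call of \Avg\ lasts $C\log(dM/\epsilon)$ rounds. Variables that have already been averaged are screened again in every round, which protects them against memory corruption.

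\begin{algorithm}[t]
\caption{Soft descent at node $j$}\label{alg}
\begin{algorithmic}[1]
\FOR{$I$ iterations}
\STATE $g\gets\Avg(\nabla f_j(w))$, \ $H\gets\Avg(\nabla^2f_j(w))$
\STATE $S\gets-H-gg^T/(\eta\epsilon)$
\STATE $Q\gets\psi(4S/\epsilon-2)$, \ $Q'\gets\psi(4S/\epsilon-1)$, where $\psi$ truncates eigenvalues to $[0,1]$
\STATE Draw $\xi_j$ uniformly from $\{\pm1\}^d$ and set $a_j\gets\clip\big(Q\xi_j/\max(1,\|Q\|_F)\big)$
\STATE $\hat A\gets\Avg(Ma_je_j^T)\in\R^{d\times M}$, using the sum of the Euclidean column norms
\STATE Draw a fair sign $\sigma_j$, set $\hat\sigma\gets\Avg(M\sigma_je_j)$ using the $\ell_1$ norm, and truncate $\hat\sigma$ to $[-1,1]^M$
\STATE $v\gets\frac\epsilon8\clip(Q'\hat A\hat\sigma)$, \ $w\gets\Avg(w+v-\frac\epsilon{24}g)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Round Complexity Guarantees}\label{sec:results}
\subsection{Agreement on a stationary point}
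We first show that any event that is not extremely rare can be forced by changing the coins of few nodes, however many rounds there are. Haitner and Karidi-Heller~\cite{hk} bias any coin-flipping protocol with $\widetilde O(\sqrt M)$ corruptions, using a weaker adversary. We need a Gaussian tail, which we obtain from a potential of Az\'ema--Yor type~\cite{ay}.

\begin{lemma}[Steering]\label{lem:steer}
Finitely many independent coins are revealed one at a time, and each belongs to one of $M$ nodes. Let $E$ be an event with $\Pr(E)>0$. There is an online randomized procedure that marks nodes and replaces only coins of marked nodes, such that the resulting sequence lies in $E$ almost surely. For $0\le h\le M$, the final set $R$ of marked nodes satisfies
\[
\Pr(|R|>h)\le\Pr(E)^{-1/2}e^{-h^2/(32M)} .
\]
\end{lemma}

With one coin per node, this gives the familiar inequality for a product measure $\mu$:
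\begin{equation}\label{eq:conc}
\mu\{x:\dist(x,E)>h\}\le\mu(E)^{-1/2}e^{-h^2/(32M)} .
\end{equation}

The next lemma says that a fast algorithm cannot use its coins to choose among separated solutions. Fix an algorithm and $p\in(0,1]$. Let $\cA$ be a countable family of disjoint Borel subsets of $\R^d$. Call $(P,\cA)$ \emph{solved} if, under every link attack, with probability at least $p$ all outputs lie in one member of $\cA$. That member may depend on the run.

\begin{lemma}[Commitment]\label{lem:commit}
Suppose that $T+1\le\frac p8\exp\big(\lfloor s/4\rfloor^2/(50M)\big)$. One can select a member of $\cA$ for each solved pair $(P,\cA)$ so that the members selected for $(P,\cA)$ and $(P',\cA')$ intersect whenever $\TV(P^{\otimes MN},P'^{\otimes MN})\le p/4$.
\end{lemma}

We apply this to phase estimation. Let
\begin{equation}\label{eq:phase}
f(w,z)=\sum_{i=1}^d\big(1-\cos(w_i-z_i)\big),
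\end{equation}
and let $P_\theta$ be the law of $\theta$ plus a standard Gaussian vector, reduced modulo $2\pi$. The stationary points of the risk are $\theta+\pi\Z^d$. Its local minima are $\theta+2\pi\Z^d$, and they are all global and nondegenerate. For $d=1$, Assumption~\ref{ass} holds with $\Delta=2$.

\begin{theorem}\label{thm:lower}
Consider the loss \eqref{eq:phase}, any network, any $N\ge1$, and any algorithm with
\[
T+1\le\frac p{16}\exp\Big(\frac{\lfloor s/4\rfloor^2}{50M}\Big).
\]
(a) Let $d=1$. For some $\theta$ and some link attack, the probability that all outputs lie within distance $1$ of a common stationary point is less than $p$.

(b) Let $d\ge632MNp^{-2}\log^2(2/p)$. Allow the nodes a public random seed that is independent of $\theta$ and the data. For some $\theta$ and some link attack, the probability that all outputs lie within $\ell_\infty$-distance $1$ of a common local minimum is less than $p$.
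\end{theorem}

These problems are statistically easy. By Hoeffding's inequality, a single node locates a minimum to this accuracy from $O(\log 2d)$ samples.

\begin{remark}
Periodicity is not essential. Take $f(w,z)=(w^2-1)^2/4-zw$ with $z\sim\mathcal N(\theta,1)$ and $|\theta|\le1$. Ask for outputs that are within $1/2$ of each other and have $|F'|\le0.1$. For $\theta\le0$, no such point lies in $[-0.8,-0.2]$. Lemma~\ref{lem:commit} thus applies to the two sets of such points on either side of this interval. The right set is empty at $\theta=-1$, so the left set is selected all the way to $\theta=0$. By symmetry, a subset of $(0.8,\infty)$ is also selected at $\theta=0$, a contradiction. The same time bound follows.
\end{remark}

For the upper bounds we assume
\begin{equation}\label{eq:N}
N\ge Cd^3\epsilon^{-4}\log(dM\Delta/\epsilon).
\end{equation}
We have not optimized \eqref{eq:N}, since the lower bounds hold for every $N$.

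\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} and \eqref{eq:N} hold. With probability at least $0.99$, exact descent gives all nodes the same $(\epsilon,1)$-critical point after $K\Delta\epsilon^{-3}\log(2d\Delta/\epsilon)$ rounds. Here $K=e^{O(M)}$ on every $(2b+1)$-robust network under link attack. On the complete network with $b\le M/20$, $K=e^{O(1+b^2/M)}$ under either attack.
\end{theorem}

\begin{corollary}\label{cor}
Take the loss \eqref{eq:phase} with $d=1$, $\epsilon=1/4$, and $N$ as in \eqref{eq:N}. Let $T^*$ be the least number of rounds in which some algorithm outputs $(\epsilon,1)$-critical points within $\epsilon$ of each other, with probability $0.99$, for every $P$ and every link attack.

(a) For $b=1$, a random $10$-regular network has $T^*=e^{\Theta(M)}$ with probability tending to one.

(b) On the complete network with $b\le M/20$,
\[
ce^{cb^2/M}\le T^*+1\le Ce^{Cb^2/M}.
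\]
\end{corollary}

On both networks, strongly convex problems with enough samples take polynomially many rounds. Each node minimizes its own empirical risk, and the nodes then apply Lemma~\ref{lem:avg}.

\subsection{The Morse index barrier}
When $b\gg\sqrt{M\log M}$, the nodes cannot quickly agree on a stationary point, but they may still reach a low risk. The next lemma limits how low. It turns a fast randomized algorithm into a continuous choice of solutions over any family of problems of dimension up to about $b^2/(M\log M)$.

\begin{lemma}[Continuous selection]\label{lem:select}
Let $\Theta\subset\R^m$ be compact, let $\theta\mapsto P_\theta$ be continuous in total variation, and let $A_\theta\subset\R^d$ be Borel sets. Suppose that $b\le M/4$ and
\begin{equation}\label{eq:T}
1\le T\le\frac p{12}(3M)^{-m}\exp\Big(\frac{\lfloor b/4\rfloor^2}{32M}\Big).
\end{equation}
Suppose that for every $\theta$ and every transitory attack, with probability at least $p$, some $M-b$ outputs lie in $A_\theta$ and within $\epsilon$ of each other. Then for every $\zeta>0$ there is a continuous $\bar w:\Theta\to\R^d$ such that each $\bar w(\theta)$ is within $2\epsilon$ of some $A_{\theta'}$ with $\|\theta'-\theta\|\le\zeta$.
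\end{lemma}

\begin{theorem}\label{thm:indexlower}
There is an absolute constant $\epsilon_0>0$ with the following property. For every $k\ge1$ there is a loss satisfying Assumption~\ref{ass}, with $d\le k+2$ and $\Delta=1$, and a family of data laws for which every local minimum is global. Consider any network, any $N$, any $b\le M/4$, and any algorithm satisfying \eqref{eq:T} with $m=k+2$. For some law in the family and some transitory attack, the probability that some $M-b$ outputs lie within $\epsilon_0$ of each other and have risk at most $\Lambda_k(\epsilon_0)+\epsilon_0$ is less than $p$.
\end{theorem}

Thus $e^{\Omega(b^2/M)}$ rounds are needed whenever $k\le cb^2/(M\log M)$. This range of $k$ is optimal up to logarithmic factors.

\begin{theorem}\label{thm:indexupper}
Suppose that Assumption~\ref{ass} and \eqref{eq:N} hold, the network is complete, $b\le cM$, and
\[
k\ge2+C\frac{b^2}M\log\frac Mb .
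\]
Under either attack, soft descent ends after $O(\Delta\epsilon^{-3}\log(dM/\epsilon))$ rounds. With probability at least $0.99$, all outputs lie within $\epsilon$ of each other and have risk at most $\Lambda_k(\epsilon)+\epsilon$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}
Moving faults separate convex from nonconvex decentralized learning. Screening suffices within a basin, but choosing a basin can take exponential time, even with one forged message per node. Under transitory failures on the complete network, the risk attainable in polynomial time is governed by critical points of index about $b^2/M$.

Three questions remain open. We have not determined the exponent on every network. The bounds on the index differ by logarithmic factors. Finally, Theorem~\ref{thm:indexlower} uses memory corruption and private coins, and we do not know whether it holds under link attacks alone or with a public seed.

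\appendix
\subsection{Proof of Lemma~\ref{lem:avg}}
(a) The chosen radius is at most $D$, because any unaltered entry is an admissible center. The ball contains an unaltered entry. Hence its center is within $2D$, and all its entries are within $3D$, of every true value. At most $b$ entries were altered, and at most $b$ unaltered entries are replaced. The new value is therefore within $5bD/M\le D/4$ of the true mean. So the diameter halves in each round, and the errors sum to at most $10bD/M$.

(b) We follow~\cite{leblanc}. Retained values lie in the range of the true values, which we scale to $[0,1]$. After $i$ rounds, let $U_i$ be the set of nodes above $1-2^{-i-1}$ and $L_i$ the set of nodes below $2^{-i-1}$. A node retains its own value, so $U_{i+1}\subset U_i$. A node of $U_i$ with $2b+1$ in-neighbors outside $U_i$ receives at least $b+1$ values that are at most $1-2^{-i-1}$. It retains one of them and leaves the set. The same holds for $L_i$.

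By robustness, one of the two sets is empty after $M$ rounds. Under the expansion condition, the smaller set loses a fraction $1/(4D)$ of its nodes in every round. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:descent}}
Taylor's theorem and \eqref{eq:curv} give
\begin{align*}
F(w+v)-F(w)&\le\tfrac12\eta\epsilon+\eta\|v\|-\big(\tfrac\epsilon8-\tfrac\eta2-\tfrac{\|v\|}6\big)\|v\|^2\\
&\le\tfrac58\eta\epsilon-\tfrac\epsilon{12}\|v\|^2 .
\end{align*}
Since $\|\nabla F(w+v)-g\|\le\|v\|+\eta$, we have $\langle\nabla F(w+v),g\rangle\ge\frac12\|g\|^2-\|v\|^2-\eta^2$. The gradient step of size $\alpha=\epsilon/24$ thus changes $F$ by at most $-\frac\alpha4\|g\|^2+\alpha\|v\|^2+\alpha\eta^2$. Add the two bounds. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:steer}}
Given the coins output so far, let $\rho(\omega)$ be the density of the next coin under $\Pr(\cdot\mid E)$ with respect to its original law. Let $L_j$ be the product of these densities over the coins of node $j$ output so far. Let $m_j$ be the running minimum of $L_j$, including its initial value $1$. We maintain two properties:
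\begin{itemize}
\item the output prefix has its law under $\Pr(\cdot\mid E)$;
\item given that prefix, the marks are independent, and $j$ is unmarked with probability $m_j/L_j$.
\end{itemize}

Suppose that the next coin belongs to $j$. Put $L'(\omega)=L_j\rho(\omega)$ and $m'(\omega)=\min(m_j,L'(\omega))$. If $j$ is unmarked, keep its real coin $\omega$ with probability $m'(\omega)/m_j$, and otherwise mark $j$. If $j$ is now marked, output a fresh sample with density proportional to $L'-m'$.

Given the prefix, the outcome ``$\omega$, unmarked'' has density $m'/L_j$. Since $L'$ integrates to $L_j$, the outcome ``$\omega$, marked'' has density $(L'-m')/L_j$. These densities sum to $\rho$, and the step does not involve the other marks. Both properties are preserved.

Let $\Phi_j=(L_j+m_j)/(2L_j\sqrt{m_j})$. Wherever $L'>0$,
\[
\frac{L'+m'}{2\sqrt{m'}}\le\frac{L'+m_j}{2\sqrt{m_j}} .
\]
This is an equality if $m'=m_j$, and it is the AM--GM inequality if $m'=L'$. Dividing by $L'$ and integrating against $\rho$ shows that $\prod_j\Phi_j$ is a supermartingale. It starts at $1$, and at the end $\prod_jL_j=1/\Pr(E)$. Therefore
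\[
\E\prod_j\frac{L_j+m_j}{2\sqrt{L_jm_j}}\le\Pr(E)^{-1/2}.
\]
With $r_j=1-m_j/L_j$, the $j$th factor is at least $1+r_j^2/8$. Also $1+\lambda r_j\le(1+r_j^2/8)(1+2\lambda^2)$. Hence
\[
\E(1+\lambda)^{|R|}=\E\prod_j(1+\lambda r_j)\le\Pr(E)^{-1/2}e^{2M\lambda^2}.
\]
Take $\lambda=h/(8M)$, use $1+\lambda\ge e^{\lambda/2}$, and apply Markov's inequality. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:commit}}
Put $h=\lfloor s/4\rfloor$ and $\tau=e^{-h^2/(50M)}$. The hypothesis forces $h\ge1$. Thus $2h+1<s$ and
\begin{equation}\label{eq:tau}
\tau^{-1/2}e^{-h^2/(32M)}<\tau .
\end{equation}
For a configuration $x$ at time $t$, let $p_t^A(x)$ be the infimum, over link attacks from $x$, of the probability that all outputs lie in $A$. Let $X_t^A=\{x:p_t^A(x)\ge\tau\}$.

\emph{Step 1: if $A\cap A'=\emptyset$, then $\dist(X_t^A,X_t^{A'})>h+1$.} Suppose that $x\in X_t^A$ and $x'\in X_t^{A'}$ differ on a set $J$ with $|J|\le h+1$. Let $E$ be the event, determined by the future coins, that the attack-free run from $x$ ends with all outputs in $A$. Then $\Pr(E)\ge\tau$.

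We attack the real run from $x'$. Feed its coins, round by round, to the procedure of Lemma~\ref{lem:steer}. Use the resulting coins to simulate a virtual attack-free run from $x$. Let $S_r$ be the closure of the union of $J$ and the nodes marked by the end of round $r$. These sets increase with $r$.

We maintain that the real and virtual states agree outside $S_r$ after round $r$. A node outside $S_{r-1}$ has at most $b$ in-neighbors in $S_{r-1}$. In round $r$ the adversary replaces their messages by the virtual ones. A node outside $S_r$ then has the same data, view and coin in both runs, as required.

If at most $h$ nodes are ever marked, then $S_T$ is the closure of fewer than $s$ nodes. Some node therefore outputs its virtual model, which lies in $A$ and not in $A'$. By \eqref{eq:tau}, $p_t^{A'}(x')<\tau$, a contradiction.

\emph{Step 2: product measures have one dominant set.} Let $\mu$ and $\mu'$ be product measures that differ in at most one factor. Couple them to agree elsewhere. By \eqref{eq:conc} and \eqref{eq:tau},
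\begin{equation}\label{eq:near}
\mu(Y)\ge\tau,\ \mu'(Y')\ge\tau\ \Longrightarrow\ \dist(Y,Y')\le h+1 .
\end{equation}
Fix $\cA$, put $\bar p_t=\sup_{A\in\cA}p_t^A$, and suppose that $\E_\mu\bar p_t>4\tau$. The disjoint sets $X_t^A$ then have total measure above $3\tau$. By Step~1 and \eqref{eq:near}, they cannot be split into two groups of measure at least $\tau$ each.

If every $X_t^A$ had measure below $\tau$, adding them one at a time would produce such a split. So one \emph{dominant} $A$ has $\mu(X_t^A)\ge\tau$, and the others together have measure below $\tau$. Outside those others, $\bar p_t\le p_t^A+\tau$. Hence
\begin{equation}\label{eq:dom}
\E_\mu p_t^A\ge\E_\mu\bar p_t-2\tau .
\end{equation}
If also $\E_{\mu'}\bar p_t>4\tau$, then Step~1 and \eqref{eq:near} show that $\mu'$ has the same dominant set.

\emph{Step 3: backward induction.} Let $V_t(x)$ be the infimum of the probability that all outputs lie in one member of $\cA$. We claim that
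\[
\bar p_t\ge V_t-4\tau(T-t).
\]
This is clear for $t=T$. Assume it for $t+1$, fix $x$, and put $v=V_t(x)-4\tau(T-t-1)$. We may assume that $v>4\tau$.

Each admissible choice of views gives a product law $\mu$ of the next configuration, and $\E_\mu\bar p_{t+1}\ge v$. A link attack chooses the views of different nodes separately. So any two choices are connected by changing one view, and hence one factor of $\mu$, at a time. By Step~2 all choices have the same dominant set $A$. Taking the infimum in \eqref{eq:dom} gives $p_t^A(x)\ge v-2\tau$, which proves the claim.

\emph{Step 4: the data.} The initial configuration has a product law $\mu_P$. If $(P,\cA)$ is solved, then $\E_{\mu_P}\bar p_0\ge p-4\tau T\ge p/2+4\tau$. Select the dominant set $A$, so that $\E_{\mu_P}p_0^A\ge p/2$.

Let $A'$ be selected for $(P',\cA')$, and suppose that $\TV(\mu_P,\mu_{P'})\le p/4$. Under $\mu_{P'}$, both $p_0^A$ and $p_0^{A'}$ have mean at least $p/4\ge2\tau$. So $X_0^A$ and $X_0^{A'}$ both have measure at least $\tau$. By \eqref{eq:near} and Step~1, $A$ meets $A'$. \hfill$\blacksquare$

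\subsection{Proof of Theorem~\ref{thm:lower}}
Pinsker's inequality gives
\[
\TV(P_\theta^{\otimes MN},P_{\theta'}^{\otimes MN})\le\tfrac12\sqrt{MN}\,\|\theta-\theta'\| .
\]
(a) Suppose that the claim fails. Apply Lemma~\ref{lem:commit} to the intervals $[u-1,u+1]$, $u\in\theta+\pi\Z$, and let $u(\theta)$ be the selected center. If $|\theta-\theta'|\le p/(2\sqrt{MN})$, then $|u(\theta)-u(\theta')|\le2$. This forces $u(\theta)-\theta=u(\theta')-\theta'$. Hence $u(2\pi)=u(0)+2\pi$. But $P_{2\pi}=P_0$, so the two selected intervals must intersect, a contradiction.

(b) Suppose that the claim fails. The attack may depend on the seed. By averaging, some seed has worst-case success probability at least $p/2$ on a set $\Theta$ that fills at least a fraction $p/2$ of the torus $\R^d/2\pi\Z^d$. Fix this seed. Apply Lemma~\ref{lem:commit}, with $p/2$ in place of $p$, to the cubes $u+[-1,1]^d$, $u\in\theta+2\pi\Z^d$. Let $u(\theta)$ be the selected center and $\delta=p/(4\sqrt{MN})$.

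If $\theta,\theta'\in\Theta$ are within $\delta$ on the torus, then $\|u(\theta)-u(\theta')\|_\infty\le2$. So $u$ is locally a translation, and $U=u(\Theta)$ has volume at least $(p/2)(2\pi)^d$.

Let $B$ be a cube of side $\delta/\sqrt d$. Suppose that two points of $U+B$ differ by $2\pi n$ with $n\in\Z^d$. Their parameters are then within $\delta$ on the torus, so $2\pi\|n\|_\infty\le2+\delta$ and $n=0$. Thus $U+B$ injects into the torus. The Brunn--Minkowski inequality, applied to compact subsets of $U$, gives
\[
2\pi(p/2)^{1/d}+\delta/\sqrt d\le2\pi .
\]
Hence $p/2\le\exp(-\delta\sqrt d/(2\pi))$. Since $632>(8\pi)^2$, this contradicts the assumption on $d$. \hfill$\blacksquare$

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}\label{app:upper}
Apply Hoeffding's inequality on an $\eta/(64d)$-net of the ball $\|w\|\le I+1$ and a $\frac14$-net of unit vectors. Under \eqref{eq:N}, with probability at least $0.999$,
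\begin{equation}\label{eq:data}
\|\nabla f_j-\nabla F\|\le\frac\eta{8d},\qquad\|\nabla^2f_j-\nabla^2F\|\le\frac\eta{8d}
\end{equation}
for all $j$, throughout that ball. Both algorithms stay in the ball, because each step has length below $1$.

\emph{Agreement on a bit.} Represent bits as $\pm1$. On a robust network, run \Mid\ for $e^{O(M)}$ rounds, until the range is below $1$. A node adopts the sign of its value if the magnitude is at least $1/2$, and otherwise flips a coin. No two nodes adopt opposite signs, so the bits become unanimous with probability at least $2^{-M}$.

On the complete network, a node sums the bits in its view. This sum is within $2b$ of the true sum. The node adopts its sign if the magnitude exceeds $2b$, and otherwise flips a coin. Every adopted sign is that of the true sum. The new sum therefore exceeds $4b$ in magnitude with at least the probability that $M$ fair signs sum to more than $4b$. The standard lower bound on binomial tails makes this at least $e^{-C(1+b^2/M)}$. The bits are then unanimous one round later.

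In both cases unanimity persists, so an agreed bit is the input of some node. Repetition for $K\log(1/\delta)$ rounds reduces the failure probability to $\delta$.

\emph{Agreement on $g$ and $H$.} Treat all entries in parallel, in units of $\eta/(8d)$. Screen until the copies of an entry are within $1/8$ of each other. Each node proposes the parity of its nearest integer, and the nodes agree on one proposal. If that proposal came from the integer $n$, every copy remains within $3/4$ of $n$. Each node recovers $n$ as the nearest integer of the agreed parity. On the complete network, stored variables are screened in every round, which preserves identical copies exactly.

By \eqref{eq:data} and Lemma~\ref{lem:avg}, each agreed entry has error at most $\eta/d$. So Lemma~\ref{lem:descent} applies, and every step lowers $F$ by at least $\gamma/2$. The algorithm stops within $I$ steps, at an $(\epsilon,1)$-critical point. A union bound over at most $2Id^2$ bits proves the theorem.

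\emph{The corollary.} For the loss \eqref{eq:phase}, a point with $|F'|\le1/4$ is within $1$ of a stationary point. Such points within $1/4$ of each other belong to the same stationary point. Theorem~\ref{thm:lower}(a) therefore applies. The complete network has $s=b+1$, which gives (b).

For (a), a random $10$-regular graph has two properties with probability tending to one. Every set $S$ with $|S|\le M/2$ has at least $2.3|S|$ boundary edges~\cite{bollobas}. Every set $S$ with $|S|\le cM$ spans at most $1.25|S|$ edges~\cite[Thm.~4.16]{hlw}.

The first property gives $3$-robustness and the expansion condition of Lemma~\ref{lem:avg}. Now grow a contagious set of size $s$ until it has $4s$ nodes, assuming $4s\le M$. It then spans at least $6s$ edges. By the second property $4s>cM$, so $s=\Theta(M)$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:select}}
We may assume that the network is complete and that $\Theta\subset[0,1]^m$. Put $h=\lfloor b/4\rfloor$ and $q=(4T/p)e^{-h^2/(32M)}$. Condition \eqref{eq:T} gives $m\le h$ and $eq(3M)^m<1$.

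\emph{Step 1: good configurations persist.} Let $V_t^\theta(x)$ be the infimum, over transitory attacks with $|B_r|\le2h$, of the probability that some $M-b-h$ outputs lie in $A_\theta$ and within $\epsilon$ of each other. Put
\[
G_t^\theta=\{x:V_t^\theta(x)\ge p/2-tp/(4T)\}.
\]
Let $W_t^\theta$ consist of the configurations obtained from members of $G_t^\theta$ by changing the states, but not the data, of at most $h$ nodes.

A round from $W_t^\theta$ with at most $h$ faulty nodes is also a round from $G_t^\theta$ with at most $2h$ faulty nodes. The mean of $V_{t+1}^\theta$ after it is therefore at least $p/2-tp/(4T)$. So it ends in $G_{t+1}^\theta$ with probability at least $p/(4T)$. By \eqref{eq:conc}, it ends outside $W_{t+1}^\theta$ with probability at most $q$.

At time $0$, data from $P_\theta$ have worst-case success probability at least $p/2$, in the original problem, with probability at least $p/2$. Any data within Hamming distance $h$ of such data lie in $G_0^\theta$. Indeed, the adversary can keep the differing nodes faulty throughout and simulate them, using at most $3h\le b$ faults per round. By \eqref{eq:conc}, data from $P_\theta$ lie outside $G_0^\theta$ with probability at most $q/2$.

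\emph{Step 2: splicing.} Let $\Gamma_n=\{0,\dots,n\}^m$. Call $u\in\Gamma_n$ \emph{active} if $u/n$ is within $2/n$ of $\Theta$ in the $\ell_\infty$ norm. For $v\in\Gamma_{nM}$ and a node $j\in\{1,\dots,M\}$, define
\[
\pi_j(v)=\big\lfloor(v+(j-1)\mathbf 1)/M\big\rfloor\in\Gamma_n .
\]
These points lie in $\pi_1(v)+\{0,1\}^m$. If $v$ is active, then so is every point of $\Gamma_n$ in this set.

Given configurations $x(u)$, $u\in\Gamma_n$, their \emph{splice} is the array $x'(v)_j=x(\pi_j(v))_j$ on $\Gamma_{nM}$. In a splice, raising a coordinate from $a$ to $a+1$ affects only the node $o(a)$ for which $M$ divides $a+o(a)$. In particular, the corners of a grid cell agree outside a set of at most $m$ nodes.

Suppose that the $x(u)$ are independent. Then $x'(v)$ shares variables with at most $(3M)^m$ members of the splice, counting itself. If each $x'(v)$ is bad with probability at most $q$, the Lov\'asz local lemma~\cite{as} gives an outcome in which none is bad.

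\emph{Step 3: induction.} For each $t\le T$ we construct a splice on $\Gamma_n$, with $n=n_0M^{t+1}$, such that each active $u$ has $x(u)\in W_t^\theta$ for some $\theta\in\Theta$ with
\begin{equation}\label{eq:label}
\|\theta-u/n\|_\infty\le4/n_0-2/n .
\end{equation}

For $t=0$, draw independent data at each $u\in\Gamma_{n_0}$, using a parameter nearest to $u/n_0$, and splice. The parameters used at an active $v$ are all within $3/n_0$ of $v/n$. For large $n_0$, the data at $v$ are thus within $q/2$ in total variation of i.i.d.\ data for one of these parameters. Steps~1 and~2 give the required array.

Given the array at time $t$, run one attack-free round from each $x(u)$ with independent coins, and splice the results. Fix an active $v\in\Gamma_{nM}$, put $u=\pi_1(v)$, and let $J=\{o(u_1),\dots,o(u_m)\}$. Define an active point $u^*\in\Gamma_n$ by
\[
u_i^*=\big(\pi_{o(u_i)}(v)\big)_i .
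\]
For each $j$, the configurations $x(\pi_j(v))$ and $x(u^*)$ agree outside $J$. They also agree at node $j$, because $\pi_j(v)$ and $u^*$ agree in every coordinate $i$ with $o(u_i)=j$.

Hence $x'(v)$ is the result of one round from $x(u^*)$ with faulty set $J$, in which node $j$ is shown the states of $x(\pi_j(v))$. Let $\theta$ be the parameter of $u^*$. By Step~1, $x'(v)\notin W_{t+1}^\theta$ with probability at most $q$. Condition \eqref{eq:label} is inherited, since $\|u^*/n-v/(nM)\|_\infty\le1/n$. Step~2 completes the induction.

\emph{Step 4: interpolation.} At time $T$, each active $u$ has at least $M-b-2h$ outputs that lie in its set $A_\theta$ and within $\epsilon$ of each other. Let $w(u)$ be one of them. Since $2(b+2h)+m<M$, any two active corners of a cell have such a node in common, with the same state in both. Their values of $w$ therefore differ by at most $2\epsilon$. Every cell that meets $\Theta$ has only active corners. Interpolate $w$ multilinearly on these cells, and take $n_0\ge4\sqrt m/\zeta$. \hfill$\blacksquare$

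\subsection{Proof of Theorem~\ref{thm:indexlower}}
Let $d$ be the odd member of $\{k+1,k+2\}$. For a unit vector $\theta\in\R^d$, let $z=\theta\theta^T+U$, where $U$ is uniform on the symmetric matrices of norm at most $1$. This law is continuous in $\theta$ in total variation. With $r=\sqrt{1+\|w\|^2}$, put
\[
f(w,z)=c_0\big(r+(4+w^Tzw)/r^2\big).
\]
For a small absolute constant $c_0$, Assumption~\ref{ass} holds with $\Delta=1$. Writing $y=\langle\theta,w\rangle$, the risk is $c_0G_\theta$, where $G_\theta=r+(4+y^2)/r^2$ and
\[
\nabla G_\theta=aw+\frac{2y}{r^2}\theta,\qquad a=\frac1r-\frac{2(4+y^2)}{r^4}.
\]

A critical point off the axis $\R\theta$ has $a=y=0$. It therefore has $r=2$ and is a global minimum, with $G_\theta=3$. A critical point on the axis has $a=-7$ if $w=0$, and $a=-2/r^2$ otherwise. There the Hessian equals $a$ times the identity on $\theta^\perp$, which has dimension at least $k$. Everywhere on the axis, $G_\theta=1+r+3/r^2>3.7$.

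The quantities $G_\theta$ and $\|\nabla G_\theta\|$ are functions of $(y,\|w-y\theta\|)$ that do not depend on $d$. Also $\|\nabla G_\theta\|\to1$ at infinity. By compactness in these two variables, points with small gradient are close to critical points, uniformly in $d$. Since the Hessian is Lipschitz, there is an absolute $\epsilon_0\le c_0/10$ with $\Lambda_k(\epsilon_0)\le3.1c_0$.

Suppose that the theorem fails. Apply Lemma~\ref{lem:select} on the unit sphere, with $A_\theta=\{G_\theta\le3.2\}$ and $\zeta=0.1$. Since $|G_\theta-G_{\theta'}|\le2\|\theta-\theta'\|$, we obtain a continuous $\bar w$ with $G_\theta(\bar w(\theta))\le3.6$. Thus $\bar w(\theta)$ never lies on the axis. Its projection onto $\theta^\perp$ is a continuous nonvanishing tangent field on an even-dimensional sphere. This contradicts the hairy ball theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:indexupper}}
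Condition on \eqref{eq:data}. Define the \emph{value} of a variable as the mean of its copies at the end of its call of \Avg, followed by the truncation in the case of $\hat\sigma$. By Lemma~\ref{lem:avg}, all later copies stay within $(\epsilon/(dM))^{C'}$ of this value, where $C'$ is as large as we wish.

The local computations are Lipschitz, with constants polynomial in $dM/\epsilon$. Here we use that a Lipschitz function of the eigenvalues is Lipschitz in Frobenius norm. We may therefore define $Q$, $Q'$, $a_j$ and $v$ from the values. This costs at most $\eta\epsilon/4$ in $F$ per iteration, and at most $1$ in the sum of the errors in the $a_j$. Lemma~\ref{lem:avg} shows that $g$ and $H$ have errors at most $\eta$, and that
\begin{equation}\label{eq:l1}
\sum_j\|\hat a_j-a_j\|\le21b,\qquad\|\hat\sigma-\sigma\|_1\le20b ,
\end{equation}
where $\hat a_j$ is the $j$th column of $\hat A$.

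\emph{Step 1: the risk never rises much.} The vector $v$ lies in the range of $Q'$, so $v^TSv\ge\frac\epsilon4\|v\|^2$. Together with $\langle g,v\rangle-\langle g,v\rangle^2/(2\eta\epsilon)\le\eta\epsilon/2$, this gives \eqref{eq:curv}. By Lemma~\ref{lem:descent}, an iteration raises $F$ by at most $\eta\epsilon\le\gamma/200$. If $\|g\|\ge\epsilon/2$ or $\|v\|=\epsilon/8$, it lowers $F$ by at least $\gamma-\gamma/200$.

\emph{Step 2: escape from saddles of high index.} Suppose that $\nabla^2F(w)$ has $k$ eigenvalues below $-\epsilon$. Intersecting the span of their eigenvectors with $g^\perp$ shows that $S$ has $k-1$ eigenvalues of size at least $3\epsilon/4$. Hence $\nu:=\|Q\|_F^2\ge k-1\ge1$.

Let $A$ have columns $a_j$, and put $y=A\sigma$. The variable $Y=\|Q\xi_j\|^2/\nu$ has $\E Y=1$ and $\E Y^2\le3$. Thus $\E\|a_j\|^2=\E\min(1,Y)\ge\E(Y-Y^2/4)\ge1/4$. It follows that $\mu:=\E\|y\|^2\ge M/4$, and $\E\|y\|^4\le\mu+3\mu^2\le4\mu^2$. The Paley--Zygmund inequality gives
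\begin{equation}\label{eq:pz}
\Pr(\|y\|^2\ge M/8)\ge1/16 .
\end{equation}

Next, $\langle y,\hat A\hat\sigma\rangle\ge\|y\|^2-\mathcal E$, where
\[
\mathcal E=\sum_j|\langle y,\hat a_j-a_j\rangle|+\sum_j|\hat\sigma_j-\sigma_j|\,|\langle y,a_j\rangle| .
\]
Both $A$ and $\hat A$ are fixed before $\sigma$ is drawn. Given them, $\langle y,u\rangle$ is subgaussian with parameter $\|A\|\|u\|$ for each fixed $u$. By \eqref{eq:l1}, the first sum has conditional mean at most $21b\|A\|$. Put $\lambda=\sqrt{2\log(M/b)}$. Whatever the adversary does, the second sum is at most
\[
20b\lambda\|A\|+2\sum_j\big(|\langle y,a_j\rangle|-\lambda\|A\|\big)_+ ,
\]
which has conditional mean at most $(20\lambda+4)b\|A\|$.

Clipping columns does not increase the operator norm. Chevet's inequality~\cite[Thm.~8.7.1]{vershynin} therefore gives $\E\|A\|\le C(1+\sqrt{M/\nu})$. The hypotheses on $b$ and $k$ now yield $\E\mathcal E\le M/512$, so $\Pr(\mathcal E\ge M/16)\le1/32$.

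We have $Q'y=y$. By \eqref{eq:pz}, with probability at least $1/32$,
\[
\|Q'\hat A\hat\sigma\|\ge\frac{\langle y,\hat A\hat\sigma\rangle}{\|y\|}\ge\frac{\|y\|}2\ge1 .
\]
The last step uses $M\ge32$, which follows from $1\le b\le cM$. On this event $\|v\|=\epsilon/8$.

\emph{Step 3: the last iterate.} Let $w_i$ be the value of $w$ after $i$ iterations, and put $X_i=(F(w_i)-\Lambda_k(\epsilon))/\gamma$. Always $X_{i+1}\le X_i+1/200$. If $X_i>0$, then $w_i$ is not $(\epsilon,k)$-critical. By Steps~1 and~2, $X_{i+1}\le X_i+1/200-1$ then holds with conditional probability at least $1/32$. Therefore
\[
\E e^{X_{i+1}}\le e^{-1/100}\,\E e^{X_i}+e^{1/200}.
\]
Since $X_0\le\Delta/\gamma\le I/100$, this gives $\E e^{X_I}\le103$. By Markov's inequality, $F(w_I)\le\Lambda_k(\epsilon)+\epsilon/2$ except with probability $103e^{-768}$. All outputs are within $\epsilon/2$ of $w_I$, and $F$ is $1$-Lipschitz. \hfill$\blacksquare$

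\end{document}
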